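# Output agreement on target nodes under unmatched time-varying disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of port-Hamiltonian nodes, some of them algebraic, with dynamic coupling on the edges. Controls act on one set of nodes and time-varying disturbances on a second. The outputs of a third set must agree on a prescribed vector, with bounded states and inputs. We assume smooth Hamiltonians with uniformly positive, bounded Hessians and derivatives of polynomial growth, and disturbances that are bounded together with all their derivatives. For ports of dimension at least two on any connected graph, and for all ports on trees, we prove that the problem is solvable for every such network if and only if a simple coloring process reaches all disturbed nodes. If it does, then in every port dimension one linear controller with growing gains solves the problem globally. This controller uses no network parameter and no disturbance model. If it does not, then in the two cases above there is a linear network in which one sinusoid defeats every input that keeps the state bounded. A small-signal version applies to nonlinear microgrids.

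## I. Introduction

In power, hydraulic and mechanical networks, loads fluctuate at many nodes while actuators are installed at only a few. Monshizadeh and De Persis [1] modeled this unmatched situation with multivariable port-Hamiltonian nodes, dynamic edges and algebraic constraints. They proved that integral control locally achieves output agreement under feasible constant disturbances, and they left time-varying disturbances as an open direction. The internal model designs of [2] and of the journal version [3] admit disturbances generated by exosystems, and require all nodes to agree.

That requirement is too strong for unmatched fluctuations. When all outputs agree, the edge states are frozen, so no time-varying force reaches an unactuated node. The natural question is therefore which nodes can be kept in agreement, from which actuators, and with how much knowledge of the network.

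We answer this question in terms of the graph alone. Under global convexity and smoothness assumptions, Theorem 6 shows that three statements are equivalent when the ports are multivariable or the graph is a tree:

- A coloring condition, which can be checked in polynomial time, holds.
- One model-free controller works for all nonlinear networks, all smooth disturbances with bounded derivatives, and all initial states.
- In each linear network, each sinusoid at a disturbed node can be rejected by some input chosen with complete knowledge.

The three node sets are arbitrary. In particular, the targets may be disturbed themselves and far from every actuator.

Graph conditions for disturbance decoupling of linear systems with generic parameters are classical [4]. Sufficient conditions for linear networks are given in [5] and by Lebon and Altafini [6], with an application to power networks in [7]. The feedback in [6] cancels known edge weights and requires the actuators to separate the disturbances from the targets. This placement is a special case of our condition. The influence of paths on the zeros of a linear network is studied in [8].

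Our first coloring rule is a restriction of zero forcing [9], which characterizes strong structural controllability [10] and is sufficient for parameter-independent stability of partially damped networks [11]. Combining it with the removal of target-free components is due to Ferrero et al. [12, Theorem 2.10 and Remark 2.11], who characterize unique systems of disjoint paths between sets of equal size. Our controller has the nested form used in backstepping [13] and almost disturbance decoupling [14], and we use shifted storage functions as in [15].

The contribution is the exact criterion, which rests on two arguments. One constructs positive definite stiffness and damping matrices that obstruct agreement whenever the coloring stops short. The other shows that nested unbounded gains produce bounded inputs, although the nonlinear internal dynamics need not have a unique steady state.

Section II formulates the problem and gives the obstruction. Section III gives the controller and the equivalence. Section IV treats microgrids, Section V concludes, and Section VI contains the proofs.

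**Notation.** We write $i\sim j$ for adjacent nodes, and $\partial\mathcal F$ for the nodes outside $\mathcal F$ with a neighbor in $\mathcal F$. Components of a node set are those of its induced subgraph. A map is *tame* if it is smooth and it and all its derivatives have at most polynomial growth. The letters $c,C$ denote positive constants that may change between formulas, and $f\asymp h$ means $ch\le f\le Ch$.

## II. Analysis

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph with incidence matrix $B$. Its nodes are partitioned into dynamic nodes $\mathcal I_1$ and algebraic nodes $\mathcal I_2$. The model of [1] is

$$
\begin{aligned}
\dot x_i&=(J_i-R_i)\nabla H_i(x_i)+G_i(\sigma_i+u_i+\delta_i),&& i\in\mathcal I_1,\\
0&=(J_i-R_i)\nabla H_i(x_i)+G_i(\sigma_i+u_i+\delta_i),&& i\in\mathcal I_2,\\
y_i&=G_i^T\nabla H_i(x_i),&& i\in\mathcal V,\\
\dot\eta&=(B^T\otimes I_m)y,\qquad \sigma=-(B\otimes I_m)\nabla H_e(\eta).
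\end{aligned}\tag{1}
$$

Here $J_i=-J_i^T$, $R_i=R_i^T>0$, $G_i\in\mathbb R^{n_i\times m}$ has rank $m$, and $H_e(\eta)=\sum_kH_{e,k}(\eta_k)$. We call $m$ the port dimension.

**Assumption 1.** Each $H_i$ and $H_{e,k}$ is tame, and its Hessian lies between two positive multiples of the identity on the whole space.

Fix sets $\mathcal C\neq\emptyset$, $\mathcal D$ and $\mathcal T$ of *controlled*, *disturbed* and *target* nodes. We require $u_i=0$ for $i\notin\mathcal C$. A disturbance is *admissible* if it is smooth, it and each of its derivatives are bounded on $[0,\infty)$, and $\delta_i$ is constant for $i\notin\mathcal D$. Given $y^*\in\mathbb R^m$, a solution achieves *agreement on $\mathcal T$* if

$$
(x,\eta,u)\text{ is bounded},\qquad \lim_{t\to\infty}y_i(t)=y^*\quad(i\in\mathcal T).
$$

The agreement problem of [1] corresponds to $\mathcal D=\emptyset$ and $\mathcal T=\mathcal V$.

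Color $\mathcal C$ black and all other nodes white. Apply the following rules, one at a time, until neither applies.

1. If a black node $i\notin\mathcal T$ has exactly one white neighbor $j$, color $j$ black. We say that $i$ *forces* $j$ and write $i\to j$.
2. If a component of the white set contains no target, color it black.

Denote the final black set by $\operatorname{cl}_{\mathcal T}(\mathcal C)$ and its complement by $\mathcal W$.

**Lemma 2.** *The set $\mathcal W$ does not depend on the order of the steps. It is the largest subset of $\mathcal V\setminus\mathcal C$ such that*

- (W1) *every component of $\mathcal W$ contains a target;*
- (W2) *no node outside $\mathcal W\cup\mathcal T$ has exactly one neighbor in $\mathcal W$.*

**Proof.** See Appendix.

For example, on a rectangular grid all nodes become black if $\mathcal C$ is the first column and $\mathcal T$ is any column. On a ring with two actuators and two other nodes as targets, all nodes become black unless actuators and targets alternate.

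A *linear network* is an instance of (1) with $G_i=I$, $J_i=0$ and quadratic Hamiltonians satisfying Assumption 1. With $\dot\theta_i=y_i-y^*$ it reads, up to constant forces,

$$
M_i\ddot\theta_i+R_i\dot\theta_i=\sum_{j\sim i}K_{ij}(\theta_j-\theta_i)+u_i+\delta_i. \tag{2}
$$

The matrices $K_{ij}=K_{ji}$ are symmetric positive definite. So is $M_i$ for $i\in\mathcal I_1$, while $M_i=0$ for $i\in\mathcal I_2$.

**Theorem 3.** *Let $d\notin\operatorname{cl}_{\mathcal T}(\mathcal C)$ and $\omega>0$. Consider the disturbance $\delta_d=\mathbf a\sin\omega t$, with $\delta_i=0$ for $i\ne d$.*

*(a) If $m\ge2$, there are a linear network, a vector $\mathbf a\in\mathbb R^m$ and a constant $c>0$ such that, for every locally integrable input, every solution with bounded $(x,\eta)$ satisfies*

$$
\limsup_{t\to\infty}\ \max_{i\in\mathcal T}|y_i(t)-y^*|\ge c. \tag{3}
$$

*(b) If $\mathcal G$ is a tree and $m\ge1$, the same conclusion holds for every linear network and every $\mathbf a\ne0$.*

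**Proof.** See Appendix.

In these networks even arbitrarily accurate approximate agreement is impossible, and advance knowledge of the disturbance does not help.

## III. Control

Fix one run of the coloring process. A node that has forced, or has been colored by rule 2, has no white neighbor afterwards. Hence the forces form $p=|\mathcal C|$ disjoint paths, called *chains*, which start at the controlled nodes. A chain may consist of one node. Let $\mathcal A$ be the set of last nodes of the chains. Then

$$
\mathcal T\setminus\mathcal W\subseteq\mathcal A,\qquad \partial\mathcal W\subseteq\mathcal A. \tag{4}
$$

For each node on a chain, introduce an integrator

$$
\dot\theta_i=y_i-y^*. \tag{5}
$$

Form a list $s_1,\dots,s_r$ of $\mathbb R^m$-valued signals as follows.

- Begin with the $p$ signals $\theta_j$, $j\in\mathcal A$.
- Go through the forces $i\to j$ in reverse chronological order. For each, append $y_j-y^*$ if $j$ is dynamic, and then append $\theta_i$.
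- For each $j\in\mathcal C$, append $y_j-y^*$ if $j$ is dynamic, and then append $u_j$.

For $b>p$, let $\pi(b)<b$ be the index of the preceding signal that belongs to the same chain. Define

$$
e_b=s_b\quad(b\le p),\qquad e_b=s_b+k_be_{\pi(b)}\quad(b>p).
$$

The controller consists of (5) and

$$
u_j=-k_be_{\pi(b)}\quad\text{when }s_b=u_j,
\qquad k_b=\exp\big((\ln g)^{b/r}\big),\quad 1\le b\le r. \tag{6}
$$

Its only parameter is $g\ge3$, which is also its largest gain. Each input is a linear combination of output errors and their integrals along one chain. The design depends only on $\mathcal G$, $\mathcal I_1$, $\mathcal C$, $\mathcal T$ and $y^*$.

**Theorem 4.** *Let $m\ge1$ and $\mathcal D\subseteq\operatorname{cl}_{\mathcal T}(\mathcal C)$. Fix any network (1) satisfying Assumption 1, any admissible disturbance, and any initial values of $\eta$, the dynamic nodes and the integrators.*

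*(a) With $g(t)=g_0+t$ and any $g_0\ge3$, the solution under (5)–(6) exists for all $t\ge0$ and achieves agreement on $\mathcal T$. The integrator states are bounded.*

*(b) There is a constant $L$ such that, for every $\varepsilon>0$ and all sufficiently large constant $g$,*

$$
\limsup_{t\to\infty}|y_i-y^*|\le\varepsilon\quad(i\in\mathcal T),\qquad
\limsup_{t\to\infty}|(x,\eta,u)|\le L.
$$

**Proof.** See Appendix.

**Remark 5.** Exact convergence for all admissible disturbances is in general beyond finite-dimensional linear time-invariant feedback. Suppose that $d\in\mathcal D\cap\mathcal T$ is an unactuated dynamic node of (2). Under any well-posed feedback of this kind, the transfer matrix from $\delta_d$ to $y_d$ behaves like $(sM_d)^{-1}$ at infinity. It therefore vanishes at only finitely many frequencies.

The two theorems combine to give the main result.

**Theorem 6.** *Fix $\mathcal G$, $\mathcal I_1$, $\mathcal C$, $\mathcal D$, $\mathcal T$, $m$ and $y^*$. Suppose that $m\ge2$ or that $\mathcal G$ is a tree. The following are equivalent.*

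1. *$\mathcal D\subseteq\operatorname{cl}_{\mathcal T}(\mathcal C)$.*
2. *One controller achieves agreement on $\mathcal T$ for every network satisfying Assumption 1, every admissible disturbance and every initial state.*
3. *For every linear network and every sinusoidal disturbance at a single node of $\mathcal D$, some initial state and some input achieve agreement on $\mathcal T$.*

**Proof.** Theorem 4(a) gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate, and Theorem 3 gives $3\Rightarrow1$. ∎

If $\mathcal T=\mathcal V$, no rule applies, and the criterion reduces to the matching condition $\mathcal D\subseteq\mathcal C$. If $\mathcal C$ separates $\mathcal D$ from $\mathcal T$, rule 2 alone verifies it. If $\mathcal D=\mathcal V$, it implies $|\mathcal T|\le|\mathcal C|$ by (4), and the grid example attains this bound.

**Remark 7.** The equivalence can fail for $m=1$ on graphs with cycles. Take a triangle with $\mathcal C=\{1\}$, $\mathcal T=\{2\}$ and $\mathcal D=\mathcal V$. No rule applies. However, with $\theta_2=0$, the phasor equations of nodes 2 and 3 in the unknowns $\theta_1,\theta_3$ have a determinant with imaginary part $\pm\omega R_3K_{12}\ne0$. Hence statement 3 holds.

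The Hamiltonians in [1] are convex only on a region. For that situation we have a small-signal result.

**Theorem 8.** *Let $m\ge1$ and $\mathcal D\subseteq\operatorname{cl}_{\mathcal T}(\mathcal C)$. In place of Assumption 1, suppose that (1) has an equilibrium $(\bar x,\bar\eta)$ for constant $\bar u,\bar\delta$, with all outputs equal to $y^*$, near which the Hamiltonians are smooth with positive definite Hessians. Then there is $\varepsilon>0$ with the following property.*

*Let $\delta$ be admissible and equal to $\bar\delta$ on an initial time interval, with $\delta-\bar\delta$ and its first $r$ derivatives bounded by $\varepsilon$. Add $\bar u$ to the input (6), and take $\theta_i(0)=0$ and $g=g_0+t$. For every sufficiently large $g_0$, solutions starting sufficiently close to the equilibrium achieve agreement on $\mathcal T$. The neighborhood may depend on $g_0$ and $\delta$.*

**Proof.** See Appendix.

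## IV. Case study

The microgrid of [1] has the form

$$
\dot\eta=B^Ty,\qquad M_i\dot y_i+R_iy_i=-\sum_kB_{ik}\gamma_k\sin\eta_k+u_i+\delta_i, \tag{7}
$$

where $y_i$ is the frequency deviation and $\gamma_k>0$. Generators have $M_i>0$, while inverters and frequency dependent loads have $M_i=0$. This is (1) with $m=1$, $H_{e,k}=-\gamma_k\cos\eta_k$ and $y^*=0$. Take an equilibrium with zero frequency deviation and $|\bar\eta_k|<\pi/2$ for all $k$.

Let $\mathcal T$ be a set of sensitive buses, and let the loads in $\mathcal D\subseteq\operatorname{cl}_{\mathcal T}(\mathcal C)$ fluctuate. Under the small-signal conditions of Theorem 8, the frequency deviation at the sensitive buses tends to zero. No line parameter or load spectrum enters the form of the controller. For instance, if the only chain consists of an inverter $i$ and an adjacent generator $j$ whose actuation has failed, then

$$
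u_i=\bar u_i-k_4\big(\theta_i+k_3(y_j+k_2\theta_j)\big).
$$

For a radial microgrid, Theorem 3(b) gives a converse for the linearization of (7). A sinusoidal load outside $\operatorname{cl}_{\mathcal T}(\mathcal C)$ cannot be rejected with bounded states, whatever its frequency and whatever the parameter values.

On a tree, moreover, $\operatorname{cl}_{\mathcal T}(\mathcal C)=\mathcal V$ holds exactly when there are $|\mathcal T|$ node-disjoint paths from $\mathcal C$ to $\mathcal T$. If all nodes become black, the chains provide these paths. Conversely, suppose that the paths exist and that $\mathcal W$ has $q\ge1$ components. By (W1), each component is entered by a path from some outside node. These $q$ nodes are distinct and are not targets, so by (W2) each has two edges into $\mathcal W$. Contracting the components gives $2q$ edges on $2q$ nodes, which is impossible in a tree.

## V. Conclusions

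Under Assumption 1, for multivariable ports or on trees, a coloring process decides whether a target set can be kept in agreement in every network and under every admissible disturbance. When this is possible, it requires no model of the network or of the disturbance.

On graphs with cycles, the obstruction concerns worst-case parameters, and for scalar ports we have proved only sufficiency. The controller needs noise-free output measurements along the chains, and we have not bounded its transients uniformly in the gain.

## VI. Appendix

### A. Proof of Lemma 2

The final white set of any run satisfies (W1) and (W2), because no rule applies to it. Let $\mathcal W'\subseteq\mathcal V\setminus\mathcal C$ satisfy both properties, and consider the first step that colors a node of $\mathcal W'$. Rule 1 would contradict (W2), and rule 2 would contradict (W1). Thus $\mathcal W'$ stays white in every run. ∎

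### B. Proof of Theorem 3

For a linear network, define the complex symmetric matrix $Z$ by

$$
(Zv)_j=(\mathrm i\omega R_j-\omega^2M_j)v_j+\sum_{l\sim j}K_{jl}(v_j-v_l).
$$

*Reduction.* It suffices to find $v$ such that

$$
v_j=0\quad(j\notin\mathcal W),\qquad (Zv)_j=0\quad(j\notin\mathcal T),\qquad v_d^T\mathbf a\ne0. \tag{8}
$$

Indeed, let $\rho$ be the left side of (3). Since $\eta$ is bounded, so are all differences $\theta_i-\theta_j$. Therefore $\limsup|\theta_j(t)|/t\le\rho$ for every $j$.

Put $\langle f\rangle=\tau^{-1}\int_0^\tau e^{-\mathrm i\omega t}f(t)\,dt$. Integration by parts gives $|\langle\theta_j\rangle|\le C\rho+o(1)$ for $j\in\mathcal T$ as $\tau\to\infty$. Multiply (2) by $v_i^T$, sum over $i$, and average. The inputs disappear because $\mathcal W\cap\mathcal C=\emptyset$, and the averages of constant forces tend to zero. Integrating by parts again, we obtain

$$
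|v^T\langle\delta\rangle|\le\Big|\sum_{j\in\mathcal T}(Zv)_j^T\langle\theta_j\rangle\Big|+C\rho+o(1)\le C\rho+o(1).
$$

Here $C$ depends only on $v$, $\omega$ and the network. The left side tends to $|v_d^T\mathbf a|/2$, which proves (3).

*Part (a).* It is enough to treat $m=2$. For larger $m$, extend the matrices by identity blocks and the vectors by zeros. We use the following fact.

**Lemma 9.** *Let $Y\in\mathbb R^{2\times2}$ have two distinct positive eigenvalues. For every $E\in\mathbb R^{2\times2}$ there are symmetric positive definite $K,K'$ with $K'-KY=E$.*

**Proof.** After a congruence by the eigenvector matrix of $Y$, we may assume $Y=\operatorname{diag}(\lambda_1,\lambda_2)$. The off-diagonal equations

$$
K'_{12}-\lambda_2K_{12}=E_{12},\qquad K'_{12}-\lambda_1K_{12}=E_{21}
$$

are solvable. Take $K_{11}=K_{22}=L$ and $K'_{jj}=L\lambda_j+E_{jj}$, with $L$ large. ∎

By (W1), $\mathcal W$ has a spanning forest whose roots are its targets. Choose distinct angles $\tau_j\in(0,\pi/2)$, $j\in\mathcal W$, that increase from parent to child. Let $Q(\tau)$ be the rotation by $\tau$. For a small $\varepsilon>0$, define $v_j\in\mathbb C^2$ by

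$$
V_j:=[\operatorname{Re}v_j\ \ \operatorname{Im}v_j]=Q(\tau_j)\operatorname{diag}(1,\varepsilon)Q(\tau_j),\qquad j\in\mathcal W,
$$

and put $V_j=0$ elsewhere. Multiplication of $v_j$ by $\mathrm i$ corresponds to right multiplication of $V_j$ by $Q(-\pi/2)$. For $j,l\in\mathcal W$ and $\alpha=\tau_l-\tau_j$, direct multiplication gives

$$
\operatorname{tr}\big(V_lQ(\psi)V_j^{-1}\big)=2\cos\alpha\cos(\alpha+\psi)-(\varepsilon^{-1}+\varepsilon)\sin\alpha\sin(\alpha+\psi).
$$

For $j\neq l$, the matrix $-V_lV_j^{-1}$ thus has determinant $1$ and trace $\varepsilon^{-1}\sin^2\alpha+O(1)$. If $l$ is the parent of $j$, then $\alpha\in(-\pi/2,0)$, and $Y_j:=(V_l-V_j)Q(\pi/2)V_j^{-1}$ satisfies

$$
\operatorname{tr}Y_j=\varepsilon^{-1}|\sin\alpha\cos\alpha|+O(1),\qquad
\det Y_j=2-\operatorname{tr}(V_lV_j^{-1})=\varepsilon^{-1}\sin^2\alpha+O(1).
$$

Fix $\varepsilon$ so small that all these matrices have two distinct positive eigenvalues.

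Start with all $K_{ij}$, all $R_j$ and all nonzero $M_j$ equal to $I$. Let $b\notin\mathcal W\cup\mathcal T$ have a neighbor in $\mathcal W$. By (W2) it has two, say $j$ and $l$. The equation $(Zv)_b=0$ takes the form

$$
K_{bj}-K_{bl}(-V_lV_j^{-1})=E,
$$

where $E$ involves only the other edges at $b$. Solve it by Lemma 9. Different nodes $b$ use different edges.

Next, go through the nodes $j\in\mathcal W\setminus\mathcal T$ in decreasing order of $\tau_j$. If $l$ is the parent of $j$, then $(Zv)_j=0$ is equivalent to

$$
\omega R_j-K_{jl}Y_j=\Big(\omega^2M_jV_j+\sum_{l'\sim j,\ l'\ne l}K_{jl'}(V_{l'}-V_j)\Big)Q(\pi/2)V_j^{-1}.
$$

Choose $R_j$ and $K_{jl}$ by Lemma 9. This affects only the equations at $j$ and at its parent, which is a target or is treated later.

Finally, $V_d$ is invertible, so $v_d^T\mathbf a\ne0$ for every nonzero $\mathbf a\in\mathbb R^2$. Hence (8) holds.

*Part (b).* Every principal block submatrix of $Z$ is invertible, since $\operatorname{Im}(v^*Zv)=\omega\sum_jv_j^*R_jv_j$.

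Let $\mathcal F$ be a component of $\mathcal W$, and choose a target $j_0\in\mathcal F$. The vectors supported on $\mathcal F$ with $(Zv)_j=0$ for $j\in\mathcal F\setminus\{j_0\}$ form a space of dimension $m$. We claim that $v\mapsto v_l$ is injective on this space for every $l\in\mathcal F$. If $v_l=0$, invertibility gives $v=0$ on each component of $\mathcal F\setminus\{l\}$ that does not contain $j_0$. If $l\ne j_0$, the equation at $l$ then makes $v$ vanish at the next node toward $j_0$. Repeating this argument gives $v=0$. Thus the value at any one node of $\mathcal F$ can be prescribed.

Root the tree at $d$. On each component of $\mathcal W$ we prescribe the value at the node nearest to $d$, starting with $v_d=\mathbf a$ and moving outward. If $b\notin\mathcal W\cup\mathcal T$ has a neighbor in $\mathcal W$, then by (W2) it has a child in $\mathcal W$. Choose the values at these children so that $\sum_{l\sim b}K_{bl}v_l=0$. Set all remaining free values to zero. This gives (8). ∎

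### C. Proof of Theorem 4

**Normalization.** Put $F_i=J_i-R_i$ and $A_i=-G_i^TF_i^{-1}G_i$. The symmetric part of $A_i$ is positive definite. Define $\bar x_i$ by $\nabla H_i(\bar x_i)=-F_i^{-1}G_iA_i^{-1}y^*$. Move $\bar x_i$ to the origin, subtract from $H_i$ its affine part there, and subtract $A_i^{-1}y^*$ from $\delta_i$. We may then assume $y^*=0$, $H_i(0)=0$ and $\nabla H_i(0)=0$.

Define $\theta_i$ by (5) at all nodes, with initial value zero off the chains. Since $\eta-(B^T\otimes I)\theta$ is constant, after absorbing further constants into $\delta$ we can write the port force as

$$
f_i:=\sigma_i+u_i+\delta_i=\sum_{j\sim i}\phi_{ij}(\theta_j-\theta_i)+u_i+\delta_i.
$$

Here $\phi_{ij}=\nabla\Phi_{ij}$, and $\Phi_{ij}(q)=\Phi_{ji}(-q)$ satisfies Assumption 1 and vanishes at $0$ together with its gradient. In particular, $\phi_{ij}$ is bi-Lipschitz with a tame inverse.

At an algebraic node,

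$$
\dot\theta_i=A_if_i, \tag{9}
$$

and $x_i$ is a Lipschitz function of $f_i$. The controller has no direct term from algebraic outputs. The closed loop is therefore a smooth ordinary differential equation, globally Lipschitz in the state on bounded time intervals, and its solutions exist for all $t\ge0$.

At a dynamic node, let $\zeta_i=G_i^\perp x_i$, where $G_i^\perp$ has full row rank and kernel $\operatorname{im}G_i$. By strong convexity on each fiber of $G_i^\perp$, the map $x_i\mapsto(y_i,\zeta_i)$ is bijective. Its Jacobian and the inverse of that Jacobian are bounded, so it is bi-Lipschitz with a tame inverse. Moreover,

$$
\dot y_i=G_i^T\nabla^2H_i\,G_if_i+G_i^T\nabla^2H_i\,F_i\nabla H_i,\qquad
\dot\zeta_i=G_i^\perp F_i\nabla H_i. \tag{10}
$$

**Internal dynamics.** Call $\mathcal W$, if nonempty, and the sets colored by rule 2 *free sets*. They partition the nodes outside the chains, and no two of them are adjacent. An *internal block* $z$, with input $\nu$, is one of the following:

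- $z=\zeta_i$ and $\nu=y_i$, for a dynamic node $i$ on a chain;
- $z=(\theta_{\mathcal F},x_{\mathcal F\cap\mathcal I_1})$ and $\nu=(\theta_{\partial\mathcal F},\delta_{\mathcal F})$, for a free set $\mathcal F$.

In both cases, $\dot z$ is a tame function of $(z,\nu)$ that vanishes at the origin.

**Lemma 10.** *Every internal block has a function $S(z)\asymp|z|^2$ with $\dot S\le-c|z|^2+C|z||\nu|$.*

**Proof.** For $z=\zeta_i$, let $S(z)=\min\{H_i(x):G_i^\perp x=z\}$. The minimizer $\hat x$ has coordinates $(y_i,\zeta_i)=(0,z)$. Thus $|\hat x|\asymp|z|$, $|x_i-\hat x|\le C|y_i|$, and $\nabla H_i(\hat x)=(G_i^\perp)^T\nabla S$. It follows that $\dot S=\nabla H_i(\hat x)^TF_i\nabla H_i(x_i)$ satisfies the estimate.

For a free set, let $U(\theta_{\mathcal F})$ be the sum of $\Phi_{ij}(\theta_j-\theta_i)$ over the edges meeting $\mathcal F$, with $\theta$ set to zero outside $\mathcal F$. This function is strongly convex because $\mathcal G$ is connected and $\mathcal F\ne\mathcal V$. Also, $|f_i+\nabla_iU|\le C|\nu|$ for $i\in\mathcal F$. Write $\mathcal F_a=\mathcal F\cap\mathcal I_a$, let $G_i^+$ be a left inverse of $G_i$, and put

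$$
\Delta=\sum_{\mathcal F_1}|x_i|^2+\sum_{\mathcal F_2}|\nabla_iU|^2,\qquad
S_0=U+\sum_{\mathcal F_1}H_i,\qquad S_1=\sum_{\mathcal F_1}\theta_i^TG_i^+x_i.
$$

By (1) and (9), $\dot S_0\le-c\Delta+C|z||\nu|$. Using

$$
-\sum_{\mathcal F_1}\theta_i^T\nabla_iU\le-c|\theta_{\mathcal F}|^2+\sum_{\mathcal F_2}\theta_i^T\nabla_iU
$$

and Young's inequality, we get $\dot S_1\le-c|\theta_{\mathcal F}|^2+C\Delta+C|z||\nu|$. Take $S=S_0+\varepsilon S_1$ with $\varepsilon>0$ small. ∎

**Triangular form.** Let $X_b$ consist of $s_1,\dots,s_{b-1}$ and all internal blocks whose inputs, apart from $\delta$, are among these signals.

**Lemma 11.** *For every $b>p$,*

$$
\dot s_{\pi(b)}=P_b(X_b)\big[\phi_b(s_b-\alpha_b)+\beta_b(X_b,\delta)\big]. \tag{11}
$$

*Here $\phi_b=\nabla\Phi_b$ is the identity, with $\Phi_b=|\cdot|^2/2$, or one of the $\phi_{ij}$, and $\alpha_b$ is zero or an entry of $X_b$. The maps $P_b$ and $\beta_b$ are tame, $P_b$ is bounded with uniformly positive definite symmetric part, and $|\beta_b|\le C(|X_b|+|\delta|)$.*

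**Proof.** If $s_b=y_j$, this is $\dot\theta_j=y_j$. Otherwise $s_b=u_j$, or $s_b=\theta_i$ with $i\to j$, and (11) is (9) or (10) at node $j$. If $j$ is dynamic, then $y_j$ and $\zeta_j$ belong to $X_b$. It remains to check that all the $\theta_l$ occurring in $f_j$, other than $s_b$, belong to $X_b$. This is clear when $s_b=u_j$.

Consider a force $i\to j$, so that $j\notin\mathcal C$ and $\theta_j$ is listed before $\theta_i$. A neighbor $l\neq i$ of $j$ cannot have forced earlier, since $j$ was white. If $l$ is on a chain, $\theta_l$ is therefore listed before $\theta_i$. If $l$ lies in a free set $\mathcal F$, then $\mathcal F$ is still white after the step $i\to j$. So no node of $\partial\mathcal F$ has forced by then, and all of $\theta_{\partial\mathcal F}$ is listed before $\theta_i$. ∎

Put $w_b=k_be_{\pi(b)}$ for $b>p$, and $w_b=0$ for $b\le p$. Then $s_b=e_b-w_b$. If $s_a$ is an input, then $e_a=0$. Every other index $a$ has a unique successor $a^+>a$ with $\pi(a^+)=a$, and

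$$
e_a=w_{a^+}/k_{a^+}. \tag{12}
$$

The functions $\kappa_b=\dot k_b/k_b$ are bounded with all their derivatives, uniformly in $g_0$, and

$$
\dot w_b=k_b\big(\kappa_be_{\pi(b)}+\dot s_{\pi(b)}+\dot w_{\pi(b)}\big).
$$

By induction, $\dot w_b$ is a tame function of $X_b$, $s_b$, $\delta$ and the $k_a,\kappa_a$ with $a\le b$, and $|\dot w_b|\le Ck_1\cdots k_b(1+|X_b|+|s_b|)$. Consequently,

$$
\dot w_b=k_bP_b\big[\phi_b(e_b-\alpha_b-w_b)+\gamma_b\big],\qquad
|\gamma_b|\le Ck_{b-1}^r(1+|X_b|), \tag{13}
$$

where $\gamma_b=\beta_b+P_b^{-1}(\kappa_be_{\pi(b)}+\dot w_{\pi(b)})$ is a tame function of $X_b$, $\delta$, the $\kappa_a$, and $k_1,\dots,k_{b-1}$.

**Conventions.** We prove both parts at once. In part (a), *eventually* means for all large $t$. In part (b), it means for all large $g$ and then all large $t$, depending on $g$. The symbols $O$ and $o$ refer to eventual inequalities, with constants independent of $t$ and $g$. In both cases,

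$$
1=o(k_1),\qquad k_{b-1}^N=o(k_b)\quad\text{for every }N. \tag{14}
$$

We use the following comparison principle. Let $h>0$ be nondecreasing in time, and let $\lambda\ge1$. If a function $\chi\ge0$ eventually satisfies

$$
\dot\chi\le\lambda(-c\chi+Ch)\quad\text{wherever }\chi>0, \tag{15}
$$

then eventually $\chi\le2Ch/c$.

**Step 1: a rough bound.** Let $\rho_b=\sqrt{\Phi_b(-w_b)}\asymp|w_b|$. Since $\phi_b$ is bi-Lipschitz, (13) gives

$$
\dot\rho_b\le k_b\big[-c\rho_b+C|e_b|+Ck_{b-1}^r(1+|X_b|)\big].
$$

For an internal block $z$, let $S_z$ be as in Lemma 10, and let $a(z)$ be the largest index of a listed signal in its input. Define

$$
\Lambda=\max\Big\{1,\ \max_{b>p}\frac{\rho_b}{k_{b-1}^{r+2}},\ \max_z\frac{\sqrt{S_z}}{k_{a(z)}}\Big\}.
$$

By (12) and (14),

$$
|e_a|\le o(1)\Lambda,\qquad |s_a|\le o(k_a)\Lambda,\qquad |X_b|\le Ck_{b-1}\Lambda,
$$

where the $o$-terms depend only on $g$. Hence

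$$
\dot\rho_b\le k_b\big(-c\rho_b+Ck_{b-1}^{r+1}\Lambda\big),\qquad
\frac{d}{dt}\sqrt{S_z}\le-c\sqrt{S_z}+o(k_{a(z)})\Lambda.
$$

The denominators in $\Lambda$ are nondecreasing. So, once $g$ is large, every quotient that attains a maximum $\Lambda>1$ has derivative at most $-c\Lambda$. Thus eventually $\Lambda=1$, and

$$
w_b=O(k_{b-1}^{r+2}),\qquad X_b=O(k_{b-1}). \tag{16}
$$

**Step 2: derivatives.** Fix $b>p$ and write $k=k_b$ and $\ell=k_{b-1}$. Call a signal *$n$-moderate* if it and its first $n$ derivatives are $O(\ell^N)$ for some $N$. Tame functions preserve this property. The signals $\delta$, $\kappa_a$ and $k_1,\dots,k_{b-1}$ have it for every $n$.

**Lemma 12.** *Let $\dot w=kP[\phi(\xi-w)+\gamma]$, with $P$ and $\phi=\nabla\Phi$ as in Lemma 11. If $w$ is $0$-moderate and $P,\xi,\gamma$ are $n$-moderate, where $n\ge1$, then $w$ is $n$-moderate.*

**Proof.** Put $q=\xi-w$, $q_*=\phi^{-1}(-\gamma)$, and

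$$
\Psi=\Phi(q)-\Phi(q_*)-\phi(q_*)^T(q-q_*)\asymp|q-q_*|^2.
$$

Since $\dot q=\dot\xi-kP[\phi(q)-\phi(q_*)]$, we have

$$
\dot\Psi=[\phi(q)-\phi(q_*)]^T\dot q-(q-q_*)^T\nabla^2\Phi(q_*)\dot q_*
\le-ck\Psi+O(\ell^N)\sqrt\Psi.
$$

Therefore $\chi=k\sqrt\Psi$ satisfies (15) with $\lambda=k$ and $h=\ell^N$. As $|\dot w|\le C\chi$, the signal $w$ is $1$-moderate. In particular, $\Gamma:=\nabla^2\Phi(q)$ satisfies $\dot\Gamma=o(k)$.

Suppose that $w$ is $(j-1)$-moderate, where $2\le j\le n$. Differentiate $\dot w/k=P[\phi(q)+\gamma]$ exactly $j$ times. For $v=w^{(j)}$ this yields

$$
\dot v=-kP\Gamma v+j\kappa_bv+k\,O(\ell^N),
$$

with a possibly larger $N$. Hence

$$
\frac d{dt}(v^T\Gamma v)\le-2k(\Gamma v)^TP(\Gamma v)+o(k)|v|^2+k\,O(\ell^N)|v|.
$$

Apply (15) to $\chi=\sqrt{v^T\Gamma v}$. ∎

We now show, by downward induction on $b=r,\dots,p+1$, that

$$
e_{\pi(b)}\text{ and each of its derivatives are }o(1). \tag{17}
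$$

Assume (17) for all larger indices. Then $e_a$ is moderate of every order whenever $s_a$ is an input or $a^+>b$. This includes $a=b$.

By (16), $X_b$ and $w_b$ are $0$-moderate. Suppose they are $n$-moderate. Then so is $s_b=e_b-w_b$. If $a^+\le b$, then $\dot e_a=\dot s_a+\dot w_a$ is a tame function of $X_b$, $s_b$, $\delta$, the $\kappa$'s and $k_1,\dots,k_{b-1}$. It follows that all $e_a$ with $a<b$ are $(n+1)$-moderate. So are the signals $s_a$ with $a<b$, by the definition of the $e_a$, and the internal blocks in $X_b$, by their differential equations. Thus $X_b$ is $(n+1)$-moderate. Lemma 12 applied to (13) gives the same for $w_b$.

Hence $w_b$ is moderate of every order. Every derivative of $1/k_b$ is $O(1/k_b)$, so (12) and (14) give (17).

**Step 3: bounds independent of the gains.** By (17), the signals $s_1,\dots,s_p$ and all their derivatives are $o(1)$. In particular,

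$$
\theta_j=o(1),\qquad y_j=o(1)\qquad(j\in\mathcal A). \tag{18}
$$

Solve (11) for $s_b$:

$$
s_b=\alpha_b+\phi_b^{-1}\big(P_b^{-1}\dot s_{\pi(b)}-\beta_b\big). \tag{19}
$$

No gain appears in this identity. Suppose that $s_1,\dots,s_{b-1}$ are $O(1)$ with all their derivatives. The internal blocks in $X_b$ are then $O(1)$ by Lemma 10, and so are their derivatives, by their differential equations. By (19), the same holds for $s_b$.

By induction, all listed signals, including the inputs, and all internal blocks are $O(1)$. Therefore $(\theta,x,\eta,u)=O(1)$.

**Step 4: targets in $\mathcal W$.** The disturbance $\delta_{\mathcal W}$ is constant because $\mathcal D\cap\mathcal W=\emptyset$. The controller does not use $\theta_{\mathcal W}$, so we may move its origin to the minimizer of $U(\theta_{\mathcal W})-\delta_{\mathcal W}^T\theta_{\mathcal W}$, with $U$ as in Lemma 10. Repeating the normalization then gives $\delta_{\mathcal W}=0$.

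By (4) and (18), the input of this internal block is now $o(1)$. Lemma 10 shows that its state is $o(1)$, and hence $y_j=o(1)$ for $j\in\mathcal W$. Since $\mathcal T\subseteq\mathcal A\cup\mathcal W$, both parts of the theorem follow. ∎

### D. Proof of Theorem 8

Replace each Hamiltonian by its second-order Taylor polynomial at the equilibrium plus the remainder times a smooth cutoff. For a small cutoff radius, the modified network satisfies Assumption 1 and coincides with the original one near the equilibrium. Absorb $\bar u$ into the disturbance. By Theorem 4(a), it suffices to show that solutions of the modified network stay in the region where the two coincide.

Let *eventually* now mean: for all large $g_0$, all initial states sufficiently close to the equilibrium (depending on $g_0$), and all $t\ge0$. The constants in Lemmas 10 and 11 are uniform over nearby initial states, and (14) still holds.

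The comparison principle also remains valid. For the solution starting at the equilibrium, all normalized signals vanish on an initial time interval. The initial values of the functions $\chi$ in Step 2 depend continuously on the initial state, so they are as small as required for nearby initial states. For the same reason, $\Lambda(0)=1$ in Step 1. Steps 1 and 2 therefore apply unchanged.

Let $\|f\|_n$ be the largest of the suprema on $[0,\infty)$ of $|f|,\dots,|f^{(n)}|$, and let $\varepsilon\le1$. Eventually, $\|s_a\|_r\le\varepsilon$ for $a\le p$ by (17), the normalized disturbance satisfies $\|\delta\|_r\le2\varepsilon$, and all internal blocks start with norm at most $\varepsilon$.

The right side of (19) and the vector fields of the internal blocks are smooth and vanish when their arguments do. Each use of (19) costs at most one derivative. The induction of Step 3 thus gives

$$
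\|s_b\|_{r-b}\le C\varepsilon\quad(1\le b\le r),\qquad \|z\|_0\le C\varepsilon
$$

for every internal block $z$, with $C$ depending only on the network. Hence $|x-\bar x|+|\eta-\bar\eta|\le C\varepsilon$ for all $t\ge0$. Choosing $\varepsilon$ small completes the proof. ∎
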